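# How Many Regressions Does It Take to Debias an Identified Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal moment for the support function of a set-identified linear model contains one auxiliary regression for every direction in $\mathbb R^d$. This paper determines what can be achieved with only $M$ black-box regressions, each with root mean square error $\epsilon$. The responses may be vector-valued and chosen adaptively. For $d\ge3$ treatments, I show that the minimax error is $N^{-1/2}+\epsilon^2+\epsilon(\epsilon^2/M)^{1/d}$, up to a logarithm on the middle term. With any fixed number of regressions, the usual $N^{-1/4}$ first-stage rate must therefore be replaced by $N^{-d/(2d+4)}$. Keeping the usual rate takes about $N^{(d-2)/4}$ regressions. For two treatments, a fixed number of regressions costs exactly one logarithm. A multiscale first stage attains these bounds.

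## 1. Introduction and Motivation.

Wages, incomes and prices are often reported in brackets. A regression of such an outcome on $d$ treatments and many controls identifies a convex set of coefficients. Semenova (2023) showed that the support function of this set can be estimated at the root-$N$ rate, uniformly over directions, when the first stage converges faster than $N^{-1/4}$.

This is the rate required in the point-identified case, but it is now required of infinitely many functions. The orthogonal moment involves the regression of a best-case outcome on the controls, and this outcome changes with the direction. Semenova (2023) gives two implementations. The first assumes independent and spherically symmetric residuals, so that all these regressions coincide. The second fits a continuum of Lasso regressions under a sparsity condition.

This paper asks whether the economy of the first implementation can be had without its assumption. I allow any procedure that uses $N$ observations and $M$ calls to a learner. In each call the procedure submits a bounded response and receives its regression on the controls, up to root mean square error $\epsilon$. For $d\ge3$, the smallest attainable error for the support function is of order

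$$N^{-1/2}+\epsilon^2+\epsilon\Big(\frac{\epsilon^2}{M}\Big)^{1/d},\tag{1.1}$$

up to a factor $\log(1/\epsilon)$ on the middle term.

The last term in (1.1) limits any improvement of the orthogonal moment. No choice of a fixed number of nuisance regressions preserves the $N^{-1/4}$ rule. The exact requirement is $N^{-3/10}$ for three treatments and $N^{-1/3}$ for four, and it approaches $N^{-1/2}$ as $d$ grows. The obstruction is present even for a single number, the diameter of the set, and no finite amount of smoothness removes it. On the positive side, two treatments need only two calls, at the price of a logarithm.

The lower bound concerns procedures that rely only on the mean square accuracy of each regression. It does not restrict methods that exploit known structure of the regression functions.

**Literature review. Set identification.** The support function approach to linear models with interval data is developed in Beresteanu and Molinari (2008), Bontemps et al. (2012) and Chandrasekhar et al. (2012). The orthogonal moment that I use, and the bound on its bias from sign mistakes, are due to Semenova (2023). Korobka and Semenova (2026) develop orthogonal moment inequalities and leave a growing number of directions to future work.

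**Orthogonality.** Debiased machine learning (Chernozhukov et al., 2018) is applied with a continuum of sparse nuisance functions by Belloni et al. (2017). Kallus et al. (2024) avoid the continuum for a single parameter by fitting the nuisance at a pilot value. My lower bound shows that no such shortcut exists for the whole boundary.

The closest lower bounds are the structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). They fix the nuisance estimates in advance and obtain second-order terms, which correspond to $\epsilon^2$ in (1.1). Gu et al. (2026) and Hu and Simchi-Levi (2026) study the point-identified partially linear model with more detailed access to the learners. Here the researcher chooses what to regress, and the bound is larger than second order whatever the choice. The random-sign mixture in my proof is standard in this literature (Robins et al., 2009).

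**Statistical queries.** My learner is a conditional version of the oracle of Kearns (1998). Hiding a perturbation among many nearly orthogonal ones follows Blum et al. (1994) and Diakonikolas et al. (2017). The Plancherel calculation for ridge functions is as in Candès (1999). The dependence on $d$ has the same geometric source as the discrepancy of half-spaces (Alexander, 1990). My pooled first stage is related to the factorizations used for private half-space and threshold queries (Muthukrishnan and Nikolov, 2012; Edmonds et al., 2020). My scalar first stage uses the sketch of Charikar et al. (2002).

**Structure of the paper.** Section 2 describes the model and the class of procedures. Section 3 gives the lower and upper bounds. Section 4 constructs the estimator. Section 5 contains the proofs, and Appendix A states two known results that they use.

## 2. Set-Up.

### 2.1 General Framework

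An observation is $W=(X,Z,D,Y_L,Y_U)$. It consists of controls $X\in\mathbb R^{p_X}$, instruments $Z\in\mathbb R^d$, treatments $D\in\mathbb R^d$, and bounds on an unobserved outcome $Y$. I take $d\ge2$, since one treatment gives only two directions. Let

$$\eta_0(X)=\mathbb E[Z\mid X],\qquad m_0(X)=\mathbb E[D\mid X],\qquad V(\eta)=Z-\eta(X),\qquad V=V(\eta_0).$$

In the partially linear IV model, the set of interest is

$$\mathcal B=\{\Sigma^{-1}\mathbb E\,VY:\ Y_L\le Y\le Y_U\},\qquad \Sigma=\mathbb E\,V(D-m_0(X))'.$$

The partially linear model is the case $Z=D$. Define the best-case outcome

$$Y(p,\eta)=Y_L+(Y_U-Y_L)1\{p'V(\eta)>0\}.$$

The support function of $\mathcal B$ at a unit vector $q\in\mathcal S^{d-1}$ is

$$\sigma(q)=\psi((\Sigma^{-1})'q),\qquad \psi(p)=\mathbb E\,p'V\,Y(p,\eta_0).$$

The orthogonal moment of Semenova (2023) is

$$g(W,p,\eta,\gamma)=p'V(\eta)\,\big(Y(p,\eta)-\gamma(p,X)\big),\tag{2.1}$$

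where the true value of $\gamma$ is $\gamma_0(p,X)=\mathbb E[Y(p,\eta_0)\mid X]$.

**Definition 2.1 (Learner).** A *response* is a measurable function $\Phi(W)$ with values in the unit ball of $\mathbb R^k$, for any $k$, or of a separable Hilbert space. An *$\epsilon$-learner* at a law $P$ is a map $L$ that assigns to every response a function $L\Phi$ of the controls such that

$$\mathbb E\,\big\|L\Phi(X)-\mathbb E[\Phi(W)\mid X]\big\|^2\le\epsilon^2.$$

The learner stands for a regression method trained on an auxiliary sample, on which I condition.

**Definition 2.2 (Procedure).** An *$M$-call procedure* observes $N$ independent draws from $P$ and a random seed. It submits at most $M$ responses to the learner and then reports an estimate. Each response may depend on the sample, the seed and all earlier answers. The procedure knows $\epsilon$, and all maps are jointly measurable.

### 2.2 Examples

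**Example 1 (Symmetric Residual).** Under Assumption 4.1 of Semenova (2023), $\gamma_0(p,X)=\mathbb E[(Y_L+Y_U)/2\mid X]$ for all $p$. One call with response $(Z,D,Y_L,Y_U)/2$ supplies the whole first stage.

**Example 2 (Grid of Directions).** Regress $Y(p,\widehat\eta)$ on $X$ at each of about $M$ evenly spaced directions, and use the nearest one. If $\gamma_0$ is Lipschitz in $p$, this adds an error of order $M^{-1/(d-1)}$. Making that error as small as $N^{-1/4}$ takes $N^{(d-1)/4}$ calls.

**Example 3 (Simulated Regressors).** One may draw independent noise $G$, such as a random direction, and regress a scalar $\varphi(W,G)\in[-1,1]$ on $(X,G)$. This is one call with the $L_2$-valued response $\varphi(W,\cdot)$.

Conversely, any finite-dimensional call can be implemented in this way with a binary response. Append a coordinate so that $\|\Phi\|=1$, let $G$ be standard normal, and regress $\operatorname{sgn}(G'\Phi)$ on $(X,G)$. We have $\mathbb E_G[G\operatorname{sgn}(G'\Phi)]=\sqrt{2/\pi}\,\Phi$. If the fit $\widehat\varphi$ has error $\epsilon$, Bessel's inequality shows that $\sqrt{\pi/2}\,\mathbb E_G[G\widehat\varphi(X,G)]$ estimates $\mathbb E[\Phi\mid X]$ with error at most $\sqrt{\pi/2}\,\epsilon$.

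### 2.3 Overview of Main Results

Here is an informal account of the last term in (1.1). Perturb the conditional density of $V$ in a slab of width $t$ orthogonal to an unknown direction $u$. Let the sign of the perturbation oscillate rapidly with $X$, so that the sample does not reveal it. The perturbation moves $\gamma_0(u,X)$ by about $t$. Combined with a shift of size $\epsilon$ in $\eta_0$, it moves $\sigma(u)$ by about $\epsilon t$.

There are about $t^{-(d-1)}$ nearly orthogonal perturbations of this kind, each with squared norm $t$. A bounded response therefore has squared inner product at most about $t^d$ with a typical one. The learner has to reveal the perturbation only when this quantity exceeds $\epsilon^2$. That happens for at most a fraction $t^d/\epsilon^2$ of the directions. Hence $M$ calls are likely to miss it when $t\ll(\epsilon^2/M)^{1/d}$.

## 3. Theoretical Results.

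**Notation.** The sample average is $\mathbb E_N$, and $\mathbb G_N=\sqrt N(\mathbb E_N-\mathbb E)$. I write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|F\|_{P,2}=(\mathbb E\|F\|^2)^{1/2}$. Integrals $du$ use the uniform probability measure on $\mathcal S^{d-1}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and on the numbers $s,\bar C$ below. In particular, they do not depend on $p_X$.

### 3.1 Assumptions

Assumption 3.1 bounds the data and makes the residual continuously distributed.

**Assumption 3.1 (Regularity).** (1) $\|Z\|\le1$, $\|D\|\le1$ and $-1\le Y_L\le Y_U\le1$. (2) $\|\Sigma^{-1}\|\le\bar C$. (3) Given $X$, the vector $Z$ has a density bounded by $\bar C$.

Assumption 3.1 already makes $\gamma_0$ Lipschitz in the direction. This is the basic case $s=1$. Assumption 3.2 allows for more smoothness.

**Assumption 3.2 (Smoothness in the Direction).** Let $s\ge1$ be an integer. If $s\ge2$, then for every $x$ the function $\gamma_0(\cdot,x)$ has continuous derivatives up to order $s$, bounded by $\bar C$, on $\{\|p\|\ge1\}$.

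Let $\mathcal M_s$ be the set of laws obeying both assumptions. The minimax risk is

$$\mathcal R(N,\epsilon,M)=\inf_{\widehat\sigma}\ \sup_{P\in\mathcal M_s}\ \sup_L\ \mathbb E\sup_{q\in\mathcal S^{d-1}}|\widehat\sigma(q)-\sigma(q)|,$$

where $\widehat\sigma$ ranges over $M$-call procedures and $L$ over $\epsilon$-learners at $P$. When $\widehat\sigma$ is a support function, the loss is the Hausdorff distance.

Throughout, $\bar C$ is large enough given $(d,s)$, and $\epsilon$ is below a small constant. Define

$$\ell=\log(1/\epsilon),\qquad \theta=\Big(\frac{\epsilon^2}{M}\Big)^{s/(2s+d-2)}.$$

### 3.2 Results

**Theorem 1 (Lower Bound).** *Let $N,M\ge1$ and*

$$r=N^{-1/2}+\epsilon^2+\begin{cases}\epsilon^2\ell/\sqrt M,& d=2,\\ \epsilon\theta,& d\ge3.\end{cases}$$

*For every $M$-call procedure that reports a number $\widehat T$, there are a law $P\in\mathcal M_s$ with $Z=D$ and an $\epsilon$-learner at $P$ under which*

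$$\Pr\big(|\widehat T-\operatorname{diam}\mathcal B|\ge cr\big)\ge1/4.$$

*Consequently, $\mathcal R(N,\epsilon,M)\ge cr/8$.*

The laws in the proof are well behaved. They are compatible with the partially linear model, and they satisfy the identification, smooth boundary, bounded width and density conditions of Semenova (2023). Their nuisance functions are multiples of one function of $X$. The learner acts like a thresholding rule: it returns the fit that is correct under a symmetric benchmark, unless that fit is wrong by more than $\epsilon$.

**Theorem 2 (Upper Bound).** *For $M\ge2$, the estimator (4.2) with the first stage of Algorithm 1 gives*

$$\mathcal R(N,\epsilon,M)\le C\big(N^{-1/2}+\epsilon^2\ell+\epsilon\theta\big).$$

*If $\epsilon^2\ell+\epsilon\theta=o(N^{-1/2})$, then $\sup_q|\widehat\sigma(q)-\widehat\sigma^\circ(q)|=o_P(N^{-1/2})$, where $\widehat\sigma^\circ$ is the same estimator computed with the true nuisance functions.*

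The second statement transfers the Gaussian limit in Theorem 1 of Semenova (2023) to $\widehat\sigma$, with no symmetry condition. The two bounds never differ by more than a factor $C\ell$. For $d\ge3$ they agree up to constants whenever $\theta\ge\epsilon\ell$ or $\epsilon^2\ell\le N^{-1/2}$. The next two corollaries follow by comparing them.

**Corollary 1 (Fixed Number of Regressions).** *Fix $M\ge2$. With constants that also depend on $M$,*

$$\mathcal R(N,\epsilon,M)\asymp N^{-1/2}+\begin{cases}\epsilon^2\log(1/\epsilon),& d=2,\\ \epsilon^{\,2-(d-2)/(2s+d-2)},& d\ge3.\end{cases}$$

*For $s=1$, the root-$N$ rate is attainable if and only if $\epsilon=O(N^{-1/4}\log^{-1/2}N)$ when $d=2$, and if and only if $\epsilon=O(N^{-d/(2d+4)})$ when $d\ge3$.*

For $d\ge3$ the exponent is below two for every $s$. Smoothness reduces the loss but does not remove it.

**Corollary 2 (Number of Regressions for the Root-$N$ Rate).** *Let $d\ge3$, $M\ge2$ and $\epsilon^2\ell=O(N^{-1/2})$. Then $\mathcal R(N,\epsilon,M)=O(N^{-1/2})$ if and only if*

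$$\epsilon^2(\sqrt N\epsilon)^{(2s+d-2)/s}=O(M).$$

*For $s=1$, the left side equals $N^{d/2}\epsilon^{d+2}$.*

Algorithm 1 submits responses of high dimension. Theorem 3 shows how much of its performance survives with ordinary scalar regressions on $X$.

**Theorem 3 (Scalar Regressions).** *For $M\ge2d$, Algorithm 2 submits only scalar responses. With this first stage, the worst-case risk of the estimator (4.2) is at most*

$$C\Big(N^{-1/2}+\ell^2\epsilon\big(\epsilon+\theta+M^{-d/(2d-2)}\big)\Big).$$

For instance, let $s=1$, $d\ge4$ and $\epsilon=N^{-1/4}/\log^2N$. Then $N^{(d-2)/4}$ scalar regressions give the root-$N$ rate. By Theorem 1, at least a constant times $N^{(d-2)/4}/\log^{2d+4}N$ calls are necessary, even with vector responses. I do not know the exact rate for scalar responses when the term $M^{-d/(2d-2)}$ dominates.

## 4. Partially Linear IV Model

### 4.1 The First Stage

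The first stage begins with estimates $\widehat\eta,\widehat m$, projected onto the unit ball. Write $\widehat V=V(\widehat\eta)$. I expand the best-case outcome as a function of the direction and regress the coefficients on $X$.

**Multiscale expansion.** Since $Y(p,\eta)$ is unchanged when $p$ is multiplied by a positive number, it suffices to consider $\mathcal C=\{p:\|p\|_\infty=1\}$. This set has $2d$ faces, each a cube of dimension $d-1$. Let $\mathcal Q_j$, $j\ge0$, be the nested partitions of the faces into dyadic cubes of side $2^{1-j}$. Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree less than $s+d$ on each cube of $\mathcal Q_j$. Set $\Pi_{-1}=0$. As in Alpert (1993),

$$(\Pi_j-\Pi_{j-1})F=\sum_{\lambda\in\Lambda_j}\langle F,w_\lambda\rangle w_\lambda,\qquad \langle F,w_\lambda\rangle=\frac1{|Q_\lambda|}\int_{Q_\lambda}Fw_\lambda.$$

Here $w_\lambda$ is supported on a cube $Q_\lambda\in\mathcal Q_{\max(j-1,0)}$. Each cube carries at most $C$ functions of a given level, orthonormal under its normalized measure. They are rescaled copies of a fixed finite system, so $|w_\lambda|\le C$. For $j\ge1$ they have mean zero. Define

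$$\phi_\lambda(W)=\langle Y(\cdot,\widehat\eta),w_\lambda\rangle\in[-1,1],\qquad c_\lambda(X)=\mathbb E[\phi_\lambda\mid X].$$

Each algorithm below sets a target accuracy $\tau\le1$. Let $J\ge0$ be the smallest integer with $2^{-Js}\le\tau$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Given estimates $\widehat c_\lambda$, set

$$\widehat\gamma(p,x)=\operatorname{clip}\Big(\sum_{j=0}^J\sum_{\lambda\in\Lambda_j}\operatorname{clip}(\widehat c_\lambda(x))\,w_\lambda(p/\|p\|_\infty)\Big).\tag{4.1}$$

**Blocks.** Fix a face. Among the coordinates that vary on it, let $i^*$ be the first at which $|\widehat V_i|$ is largest. For $j\ge1$, take a varying coordinate $i$ and a row of cubes of $\mathcal Q_{j-1}$ parallel to the $i$th axis. The corresponding *block* is the vector with entries $\phi_\lambda1\{i^*=i\}$, where $\lambda\in\Lambda_j$ and $Q_\lambda$ lies in the row. Each $\phi_\lambda$ is then a sum of $d-1$ block entries. At level zero there is one block, $(\phi_\lambda)_{\lambda\in\Lambda_0}$.

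**Lemma 4.1 (Sparse Blocks).** *Level $j$ has at most $C2^{j(d-2)}$ blocks. At every $W$, each block has at most $C$ nonzero entries. Hence its norm is at most a constant $C_1$.*

In the algorithms, $c_2$ is a small enough constant and $C_2,C_3,C_4$ are large enough constants.

**Algorithm 1 (Pooled First Stage).** Set $\tau=\min\{1,N^{-1/2}+\epsilon\ell+\theta\}$.

1. Obtain $\widehat\eta,\widehat m$ from the response $(Z,D)/\sqrt2$.
2. Multiply each level-$j$ block by $\sqrt{\pi_j}/C_1$, where its weight is
$$\pi_j=\begin{cases}c_2/(J+1),& d=2,\\ \min\{1,\ c_2M\,2^{-j(d-2)}2^{-(J-j)/2}\},& d\ge3.\end{cases}$$
3. Start with one group per block. While two groups have total weight at most $1/2$ each, merge them. Stack each final group into one response and submit it.
4. Undo the scaling and add the fitted entries to obtain $\widehat c_\lambda$.

**Algorithm 2 (Scalar First Stage).** Set $\tau=\min\{1,N^{-1/2}+\ell^2(\epsilon+\theta+M^{-d/(2d-2)})\}$.

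1. Obtain $\widehat\eta,\widehat m$ from the $2d$ coordinates of $(Z,D)$. If $M\le C_3\ell^2$, set all $\widehat c_\lambda=0$ and stop.
2. Let $K$ be the smallest odd integer above $C_2\ell$, and let $B=\lfloor(M-2d)/((J+1)K)\rfloor$. At levels with $|\Lambda_j|\le B$, obtain $\widehat c_\lambda$ by submitting $\phi_\lambda$.
3. At each remaining level and for each $k\le K$, draw independent uniform labels $h_k(\lambda)\in\{1,\dots,B\}$ and signs $z_{k\lambda}$. For $i\le B$, define
$$S_{ki}=\sum_{\lambda\in\Lambda_j:\,h_k(\lambda)=i}z_{k\lambda}\phi_\lambda,\qquad T_j=C_4\Big(\ell+\sqrt{\ell\,2^{j(d-2)}/B}\Big).$$
Submit $\operatorname{clip}(S_{ki}/T_j)$, and let $\widehat S_{ki}$ be $T_j$ times the answer.
4. At these levels, let $\widehat c_\lambda(x)$ be the median over $k$ of $z_{k\lambda}\widehat S_{k,h_k(\lambda)}(x)$.

Neither algorithm uses the $N$ observations.

### 4.2 The Second Stage

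The second stage is that of Semenova (2023):

$$\widehat\Sigma=\mathbb E_N\widehat V(D-\widehat m(X))',\qquad \widehat\psi(p)=\mathbb E_N\,g(W,p,\widehat\eta,\widehat\gamma),\qquad \widehat\sigma(q)=\widehat\psi((\widehat\Sigma^{-1})'q).\tag{4.2}$$

If $\widehat\Sigma$ is singular or $\|\widehat\Sigma^{-1}\|>2\bar C$, set $\widehat\sigma=0$.

### 4.3 Results

Fix $P\in\mathcal M_s$ and an $\epsilon$-learner. Let

$$\gamma_N=\sup_{p\in\mathcal C}\|\widehat\gamma(p,\cdot)-\gamma_0(p,\cdot)\|_{P,2}.$$

Under Algorithm 2 this quantity depends on the seed.

**Lemma 4.2 (First-Stage Rate).** *Each algorithm makes at most $M$ calls and achieves $\mathbb E\gamma_N\le C\tau$, with its own value of $\tau$.*

**Lemma 4.3 (Second-Stage Rate).** *With either first stage,*

$$\mathbb E\sup_q|\widehat\sigma(q)-\sigma(q)|\le C(N^{-1/2}+\epsilon\tau).$$

*If $\tau\to0$ and $\epsilon\tau=o(N^{-1/2})$, then $\sup_q|\widehat\sigma(q)-\widehat\sigma^\circ(q)|=o_P(N^{-1/2})$.*

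Theorems 2 and 3 follow by substituting the two values of $\tau$.

## 5. Proofs

### 5.1 Proof of the Lower Bound

**Benchmark density.** Fix an infinitely differentiable radial density $f$ supported in $\{1/2\le\|v\|\le1\}$. Write $\mathbb E_f$ for integration against $f$, and let $\mu_k=\mathbb E_f|v_1|^k$. The density $f_1$ of $v_1$ is smooth, even and compactly supported, with $f_1(0)>0$.

Define $\zeta(y)=y^3-(\mu_3/\mu_1)y$. This function is odd and bounded by one on $[-1,1]$. Moreover,

$$\mathbb E_f[\operatorname{sgn}(v_1)\zeta(v_1)]=0,\qquad \zeta_1:=\mathbb E_f[v_1\zeta(v_1)]=\mu_4-\mu_2\mu_3/\mu_1\in(0,1].\tag{5.1}$$

Positivity follows from the strict log-convexity of moments. Set $c_0=\zeta_1/8$.

**Lemma 5.1 (Hidden Directions).** *There is a function $b_u(v)$ of $(u'v,\|v\|)$, odd in $v$, with the following properties.*

1. *$|b_u|\le1/2$. The function $b_uf$ is smooth, and its derivatives up to order $s$ have $L_1$ norms bounded by a constant depending on $(d,s)$.*
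2. *For every measurable $\Phi(v)$ with values in the unit ball of a separable Hilbert space,*
$$\int\|\mathbb E_f[\Phi b_u]\|^2du\le c_0^2\epsilon^2/M.$$
3. *The number $H=-\mathbb E_f[\operatorname{sgn}(u'v)b_u(v)]$ is at least $c\theta$ if $d\ge3$, and at least $c\epsilon\ell/\sqrt M$ if $d=2$.*

*Proof of Lemma 5.1.* **Step 1. The case $d\ge3$.** Let $\chi$ be a smooth probability density supported in $[1,2]$. The function $b(y)=\int\sin(\omega y)\chi(\omega)d\omega$ is an odd Schwartz function bounded by one. For a small constant $c_1\le1/2$, put

$$t=\theta^{1/s},\qquad b_u(v)=-c_1t^{s-1}b(u'v/t).$$

A derivative of $b_uf$ of order $j\le s$ is bounded by

$$Ct^{s-1-j}\sum_{i\le j}|b^{(i)}(u'v/t)|\,1\{\|v\|\le1\}.$$

Its $L_1$ norm is at most $Ct^{s-j}\le C$, which gives property 1.

Let $F(y)=\int e^{iy'v}\Phi(v)f(v)dv$. Then

$$\mathbb E_f[\Phi\,b(u'v/t)]=\int\chi(\omega)\operatorname{Im}F(\omega u/t)\,d\omega.$$

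Jensen's inequality, polar coordinates and Plancherel's theorem give

$$\int\big\|\mathbb E_f[\Phi\,b(u'v/t)]\big\|^2du\le Ct\int\!\!\int_{1/t}^{2/t}\|F(\omega u)\|^2d\omega\,du\le Ct^d\int_{\mathbb R^d}\|F\|^2\le Ct^d.$$

The integral in property 2 is thus at most $Cc_1^2t^{2s+d-2}=Cc_1^2\epsilon^2/M$. Choosing $c_1$ small gives property 2.

Two integrations by parts give, as $a\to\infty$,

$$\mathbb E_f[\operatorname{sgn}(v_1)\sin(av_1)]=2\int_0^\infty\sin(ay)f_1(y)dy=\frac{2f_1(0)}a+O(a^{-2}).$$

Take $a=\omega/t$ and integrate against $\chi$. Since $t$ is small when $\epsilon$ is small, $H\ge ct^s=c\theta$.

**Step 2. The case $d=2$.** Let $\vartheta$ be the angle between $u$ and $v$. Put

$$\kappa=\frac{c_0\epsilon}{\sqrt M},\qquad n=\lfloor\epsilon^{-1/(s+1)}\rfloor,\qquad b_u(v)=-\kappa\sum_{j=0}^{n-1}(-1)^j\cos((2j+1)\vartheta).$$

Then $|b_u|\le\kappa n\le c_0$. On the support of $f$, the derivatives of $b_u$ up to order $s$ are at most $C\kappa n^{s+1}\le C$. This gives property 1.

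The map $u\mapsto\mathbb E_f[\Phi b_u]$ is a convolution on the circle. One factor is the radial average of $\Phi$, which has norm at most one. The other has Fourier coefficients of modulus at most $\kappa/2$. Parseval's identity gives property 2. Finally, the Fourier series of $\operatorname{sgn}(\cos\vartheta)$ gives

$$H=\frac{2\kappa}\pi\sum_{j=0}^{n-1}\frac1{2j+1}\ge c\kappa\ell.\qquad\square$$

*Proof of Theorem 1.* **Step 1. The laws.** Let $X$ be uniform on $[0,1]$, with any further coordinates equal to zero. Let $Z=D$ and $Y_U=-Y_L=1$. Under $P_0$, the vector $D$ has density $f$ and is independent of $X$.

Divide $[0,1]$ into $4N^2$ equal intervals, and let $\xi(x)\in\{-1,1\}$ be constant on each. Under $P_{u,\xi}$, the density of $D$ given $X=x$ is

$$f(v)\,(1+\xi(x)a_u(v)),\qquad a_u(v)=b_u(v)+\tfrac\epsilon2\zeta(u'v).$$

This is a density because $a_u$ is odd and $|a_u|\le1$ on the support of $f$.

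By symmetry about the axis $u$, $\mathbb E_f[va_u(v)]=\delta u$ for a number $\delta$ that does not depend on $u$. Property 2 with $\Phi(v)=v$ gives $|\delta-\epsilon\zeta_1/2|\le c_0\epsilon$. Hence $\delta>0$ and $\delta\asymp\epsilon$. An odd perturbation does not change second moments, so

$$\eta_0(X)=\delta\,\xi(X)u,\qquad \Sigma=\mu_2I_d-\delta^2uu'.$$

Assumption 3.1 therefore holds for large $\bar C$ and small $\epsilon$.

To check Assumption 3.2, let $f_x$ be the density of $V$ given $X=x$. It is a translate of $f(1\pm a_u)$. Consider $\|p\|\ge1$, and suppose without loss of generality that $p_1$ is positive and is the largest coordinate in absolute value. A change of variables gives

$$\gamma_0(p,x)=\int\operatorname{sgn}(y)\,f_x\Big(y-\sum_{i\ge2}\frac{p_i}{p_1}v_i,\ v_2,\dots,v_d\Big)\,dy\,dv_2\cdots dv_d.$$

Differentiate under the integral and use property 1. All derivatives up to order $s$ are bounded by a constant depending on $(d,s)$. Thus $P_{u,\xi}\in\mathcal M_s$. Also $P_0\in\mathcal M_s$, with $\gamma_0=0$.

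**Step 2. Separation.** For these laws $\sigma(q)=\mathbb E|q'\Sigma^{-1}V|$. Under $P_0$, the set $\mathcal B$ is a ball of radius $\mu_1/\mu_2$.

Under $P_{u,\xi}$, the vector $\xi(X)D$ has density $f(1+a_u)$. The inequality $|y-\delta|\ge|y|-\delta\operatorname{sgn}(y)$, the oddness of $a_u$ and (5.1) give

$$\mathbb E|u'V|=\mathbb E_f\big[|u'v-\delta|(1+a_u)\big]\ge\mu_1+\delta H.$$

Therefore

$$\sigma(u)=\sigma(-u)\ge\frac{\mu_1+\delta H}{\mu_2-\delta^2}\ge\frac{\mu_1}{\mu_2}+\Delta,\qquad \Delta:=\frac{\delta H}{\mu_2}+\frac{\mu_1\delta^2}{\mu_2^2}.$$

The diameters under $P_0$ and $P_{u,\xi}$ differ by at least $2\Delta$, and $\Delta\ge c(\epsilon H+\epsilon^2)$.

**Step 3. The learners.** Write a response as $\Phi(x,v)$, where $v$ is the value of $Z=D$. Let $L_0\Phi(x)=\mathbb E_f\Phi(x,v)$. This learner is exact at $P_0$. Let $L_{u,\xi}$ return $L_0\Phi$ if its error under $P_{u,\xi}$ is at most $\epsilon$, and the exact regression otherwise. By construction, $L_{u,\xi}$ is an $\epsilon$-learner at $P_{u,\xi}$.

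Under $P_{u,\xi}$, the regression of $\Phi$ differs from $L_0\Phi$ by $\xi(x)\mathbb E_f[\Phi(x,v)a_u(v)]$. This difference has $L_2$ norm at most $\epsilon/2+\Gamma(\Phi,u)$, where

$$\Gamma(\Phi,u)^2=\int_0^1\big\|\mathbb E_f[\Phi(x,v)b_u(v)]\big\|^2dx.$$

So if $\Gamma(\Phi,u)\le\epsilon/2$, then $L_{u,\xi}\Phi=L_0\Phi$ for every $\xi$. For any fixed response, property 2 and Markov's inequality give

$$\int1\{\Gamma(\Phi,u)>\epsilon/2\}\,du\le\frac{4c_0^2}M\le\frac1{16M}.\tag{5.2}$$

**Step 4. Indistinguishability.** For a given sample and seed, run the procedure with $L_0$. Denote its responses by $\Phi_1^0,\dots,\Phi_M^0$ and its output by $\widehat T^0$. Let $\mathcal E$ be the event that

- (a) $\widehat T^0<2\mu_1/\mu_2+\Delta$;
- (b) the $X_i$ lie in distinct intervals;
- (c) $\Gamma(\Phi_k^0,u)\le\epsilon/2$ for all $k\le M$.

This event depends only on the sample, the seed and $u$.

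If (a) has probability at most $3/4$ under $P_0$, the error at $(P_0,L_0)$ is at least $\Delta$ with probability at least $1/4$. Suppose otherwise. Draw the sample from $P_0$, and draw $u$ uniformly and independently. Condition (b) fails with probability at most $1/8$. By (5.2), applied given the sample and the seed, condition (c) fails with probability at most $1/16$. Hence $\Pr(\mathcal E)\ge1/2$.

Now draw $u$ uniformly, draw the values of $\xi$ as independent signs, and sample from $P_{u,\xi}$. Given $u$, the likelihood ratio of the sample with respect to $P_0^N$ is

$$\mathbb E_\xi\prod_{i=1}^N\big(1+\xi(X_i)a_u(D_i)\big).$$

It equals one on (b), so again $\Pr(\mathcal E)\ge1/2$.

On $\mathcal E$, condition (c) and induction over the calls show that the run with $L_{u,\xi}$ coincides with the run with $L_0$. By (a) and Step 2, its error exceeds $\Delta$. Thus for some $(u,\xi)$ the error exceeds $\Delta$ with probability at least $1/2$.

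**Step 5. The parametric term.** Let $X$ be Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt N)$. Let $Z=D$ have density $f$ independently of $X$, and let $Y_U=-Y_L=X$. Both laws belong to $\mathcal M_s$, and they share the same exact learner. The diameter is $2(\mu_1/\mu_2)\mathbb EX$.

The Kullback–Leibler divergence between the two samples is at most $1/4$, so their total variation distance is at most $1/2$. Under one of the laws, the error is therefore at least $cN^{-1/2}$ with probability at least $1/4$.

**Step 6. Conclusion.** The larger of the bounds in Steps 4 and 5 is at least $cr$. Since $\operatorname{diam}\mathcal B=\sup_q(\sigma(q)+\sigma(-q))$, any $\widehat\sigma$ yields an estimate of the diameter with error at most $2\sup_q|\widehat\sigma(q)-\sigma(q)|$. This gives the bound on $\mathcal R$. $\square$

### 5.2 Proofs of the Upper Bounds

**Sign mistakes.** Assumption 3.1 bounds the conditional density of $q'V$ for every unit vector $q$. Thus, for $p\ne0$ and $y\ge0$,

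$$\Pr(|p'V|\le y\|p\|\mid X)\le Cy.\tag{5.3}$$

If $1\{a>0\}\ne1\{b>0\}$, then both $|a|$ and $|b|$ are at most $|a-b|$. Let $\widetilde\gamma(p,X)=\mathbb E[Y(p,\widehat\eta)\mid X]$. For $\|p\|,\|p_1\|\ge1$, (5.3) gives

$$|\gamma_0(p,x)-\gamma_0(p_1,x)|\le C\|p-p_1\|,\qquad |\widetilde\gamma(p,x)-\gamma_0(p,x)|\le C\|\widehat\eta(x)-\eta_0(x)\|.\tag{5.4}$$

**Resolution.** In both algorithms, $\widehat\eta$ and $\widehat m$ have error at most $C\epsilon$, and $\tau\ge\max\{\epsilon,\theta,N^{-1/2}\}$. Since $2^J\le2\tau^{-1/s}$, the definition of $\theta$ gives

$$J+1\le C\ell,\qquad \epsilon M^{-1/2}2^{J(d-2)/2}\le C\theta.\tag{5.5}$$

*Proof of Lemma 4.1.* Level $j\ge1$ has $2d(d-1)2^{(j-1)(d-2)}$ rows, and one block per row. Because $w_\lambda$ has mean zero, $\phi_\lambda=0$ whenever $1\{p'\widehat V>0\}$ is constant on $Q_\lambda$.

Consider a row parallel to axis $i$, and suppose $i^*=i$. If $\widehat V_i=0$, the indicator is constant on the face. Otherwise the equation $p'\widehat V=0$ expresses $p_i$ as an affine function of the other $d-2$ varying coordinates, with slopes in $[-1,1]$. Over the cross-section of the row, this function varies by at most $d-2$ side lengths. Its graph therefore meets at most $d$ closed cubes of the row. Only these cubes can carry nonzero entries. The level-zero block has bounded length. $\square$

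*Proof of Lemma 4.2.* **Step 1. Reduction to coefficients.** By Fubini's theorem,

$$\sum_{j\le J}\sum_{\lambda\in\Lambda_j}c_\lambda(x)w_\lambda=\Pi_J\widetilde\gamma(\cdot,x).$$

The operator $\Pi_J$ is bounded in the supremum norm, uniformly in $J$, and it reproduces polynomials of degree $s-1$ on each cube. Taylor's theorem, or (5.4) when $s=1$, gives $|\Pi_J\gamma_0-\gamma_0|\le C2^{-Js}\le C\tau$. Truncation only reduces errors. Using (5.4) again, for $p\in\mathcal C$,

$$|\widehat\gamma(p,x)-\gamma_0(p,x)|\le C\Big(\tau+\|\widehat\eta(x)-\eta_0(x)\|+\sum_{j\le J}\ \sum_{\lambda\in\Lambda_j:\,p\in Q_\lambda}|\widehat c_\lambda(x)-c_\lambda(x)|\Big).\tag{5.6}$$

The inner sum has at most $C$ terms.

**Step 2. Algorithm 1.** Every group has weight at most one, so every submitted response has norm at most one.

Let $d\ge3$. By Lemma 4.1, the total weight is at most $Cc_2M\le(M-1)/2$. All groups but at most one have weight above $1/2$, so there are at most $M-1$ groups. Each entry of a level-$j$ block is fitted with error at most $C_1\epsilon/\sqrt{\pi_j}$. The double sum in (5.6) therefore has $L_2(P)$ norm at most

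$$C\epsilon\sum_{j\le J}\Big(1+M^{-1/2}2^{j(d-2)/2}2^{(J-j)/4}\Big)\le C\epsilon\Big(J+1+M^{-1/2}2^{J(d-2)/2}\Big).$$

The geometric sum is dominated by its last term because $(d-2)/2>1/4$. By (5.5), the bound is at most $C(\epsilon\ell+\theta)$.

Let $d=2$. The total weight is at most $Cc_2\le1/2$, so there is one group. The squared errors of all its unscaled entries add up to at most $C(J+1)\epsilon^2$. At most $C(J+1)$ entries contribute to (5.6). By the Cauchy–Schwarz inequality, their errors add up to at most $C(J+1)\epsilon\le C\epsilon\ell$.

Since also $\gamma_N\le2$, in both cases $\gamma_N\le C\tau$.

**Step 3. Algorithm 2: the budget.** If $M\le C_3\ell^2$, then $\tau\ge1/C_3$, because $d/(2d-2)\le1$. The claim is then immediate. Otherwise, for $C_3$ large, $B\ge cM/\ell^2$ and $B\ge|\Lambda_0|$. The algorithm makes at most $2d+(J+1)KB\le M$ calls.

Directly fitted coefficients have error at most $\epsilon$. It remains to treat the levels with $B<|\Lambda_j|$, which I call sketched. At these levels,

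$$2^j\ge cB^{1/(d-1)},\qquad B<|\Lambda_j|\le C\epsilon^{-d}.\tag{5.7}$$

**Step 4. Size of the coefficients.** Given $X=x$, the vector $\widehat V$ has bounded density and norm at most two. Hence

$$\widetilde\gamma(p,x)=\mathbb E[Y_L\mid X=x]+\int1\{p'u>0\}\,\nu_x(u)\,du$$

for a function $0\le\nu_x\le C$ on the sphere. Radial projection is a smooth chart around each face. Lemma A.2 therefore gives $\|(\Pi_j-\Pi_{j-1})\widetilde\gamma(\cdot,x)\|_{L_2}^2\le C2^{-jd}$ for $j\ge1$. Since $|Q_\lambda|\asymp2^{-j(d-1)}$,

$$\sum_{\lambda\in\Lambda_j}c_\lambda(x)^2\le C2^{-j}.\tag{5.8}$$

**Step 5. Truncation of the responses.** Fix $W$. As a function of the seed, $S_{ki}$ is a sum of independent centered terms bounded by one. By Lemma 4.1, its variance is at most $C2^{j(d-2)}/B$. Bernstein's inequality gives $\Pr(|S_{ki}|>T_j)\le2\epsilon^{cC_4}$.

By (5.7), $|S_{ki}|\le C\epsilon^{-d}$, and there are at most $C\ell^2\epsilon^{-d}$ such responses. Let $\Xi$ be the largest of the norms $\|S_{ki}1\{|S_{ki}|>T_j\}\|_{P,2}$. For $C_4$ large, $\mathbb E\,\Xi^2\le\epsilon^2$. The learner's guarantee gives

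$$\big\|\widehat S_{ki}-\mathbb E[S_{ki}\mid X]\big\|_{P,2}\le T_j\epsilon+\Xi.\tag{5.9}$$

**Step 6. The median.** Fix $x$ and $\lambda$ at a sketched level. Write

$$z_{k\lambda}\widehat S_{k,h_k(\lambda)}(x)-c_\lambda(x)=A_k(x)+E_k(x),$$

where

$$A_k(x)=\sum_{\lambda'\ne\lambda}z_{k\lambda}z_{k\lambda'}1\{h_k(\lambda')=h_k(\lambda)\}\,c_{\lambda'}(x).$$

The remainder $E_k$ obeys the bound (5.9).

The $A_k(x)$ are independent across $k$. By (5.8), their second moments are at most $C2^{-j}/B$. So for $\alpha_j=C(2^{-j}/B)^{1/2}$, each exceeds $\alpha_j$ in absolute value with probability at most $1/8$. By Hoeffding's inequality, the probability that at least $K/4$ of them do so is at most $e^{-K/32}$. Call $x$ bad if this occurs for some $\lambda$ at some sketched level. For $C_2$ large, (5.7) and a union bound show that the expected $P$-measure of the bad set is at most $\epsilon^2$.

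Suppose $x$ is not bad. At least $K/2$ indices satisfy $|A_k+E_k|\ge|\widehat c_\lambda-c_\lambda|$, and at least $K/4$ of these also satisfy $|A_k|\le\alpha_j$. Hence

$$|\widehat c_\lambda(x)-c_\lambda(x)|\le\alpha_j+2\Big(\frac1K\sum_kE_k(x)^2\Big)^{1/2}.$$

On the bad set, use $|\widehat\gamma-\gamma_0|\le2$. Together with (5.6) and (5.9), this gives

$$\mathbb E\gamma_N\le C\Big(\tau+\epsilon\sum_{j\le J}T_j+\sum_{j\text{ sketched}}\alpha_j\Big).$$

By (5.5) and $B\ge cM/\ell^2$, the middle term is at most $C\ell^2(\epsilon+\theta)$. For $d=2$ this follows directly from $T_j\le C\ell$. By (5.7), the last term is at most $CB^{-d/(2d-2)}\le C\ell^2M^{-d/(2d-2)}$. Since $\gamma_N\le2$, we obtain $\mathbb E\gamma_N\le C\tau$. $\square$

*Proof of Lemma 4.3.* **Step 1. Bias.** Condition on the seed. Let $e=\eta_0-\widehat\eta$ and $\rho(y)=\max(yY_L,yY_U)$. The function $\rho$ is 1-Lipschitz, and $\rho(p'V(\eta))=p'V(\eta)Y(p,\eta)$. Let $\widehat g_p$ and $g_p$ denote (2.1) at the estimated and the true nuisance functions. For $p\in\mathcal C$,

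$$\widehat g_p-g_p=\big[\rho(p'\widehat V)-\rho(p'V)-p'e\,\gamma_0\big]-p'\widehat V(\widehat\gamma-\gamma_0).$$

Thus $\|\widehat g_p-g_p\|_{P,2}\le C(\epsilon+\gamma_N)$.

By iterated expectations, the term in brackets has the same mean as $p'\widehat V\,(Y(p,\widehat\eta)-Y(p,\eta_0))$. As in Semenova (2023, Lemma 4.3), this variable is at most $2|p'e|1\{|p'V|\le|p'e|\}$ in absolute value. By (5.3), its mean is at most $C\epsilon^2$ in absolute value. Since $\mathbb E[V\mid X]=0$, the remaining term has mean $-\mathbb E\,p'e(\widehat\gamma-\gamma_0)$. Therefore

$$|\mathbb E(\widehat g_p-g_p)|\le C\epsilon(\epsilon+\gamma_N).$$

**Step 2. Concentration.** Both moments are bounded on $\mathcal C$. By (5.4), $p\mapsto g_p$ is $C$-Lipschitz, uniformly in $W$. By (4.1), $p\mapsto\widehat g_p$ is $C2^J$-Lipschitz on each cube of $\mathcal Q_J$. Since $2^J\le2/\tau$, the class $\{\widehat g_p-g_p:p\in\mathcal C\}$ can be covered by $(C/(\tau y))^d$ supremum-norm balls of radius $y\le1$.

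Let $\widehat\psi^\circ,\widehat\Sigma^\circ$ be the quantities in (4.2) at the true nuisance functions. Apply Lemma A.1, add the bias, and average over the seed using Lemma 4.2. This gives

$$\mathbb E\sup_{\mathcal C}|\widehat\psi-\widehat\psi^\circ|\le C\Big(\epsilon\tau+\tau\sqrt{\frac{\log(3/\tau)}N}+\frac{\log(3N)}N\Big).\tag{5.10}$$

The same lemma gives $\mathbb E\sup_{\mathcal C}|\widehat\psi^\circ-\psi|\le CN^{-1/2}$.

**Step 3. The matrix.** We have

$$\widehat\Sigma-\widehat\Sigma^\circ=\mathbb E_N\big[e(D-m_0)'+V(m_0-\widehat m)'+e(m_0-\widehat m)'\big].$$

The first two terms have mean zero and $L_2$ norm at most $C\epsilon$. The third has expected norm at most $C\epsilon^2$. Hence

$$\mathbb E\|\widehat\Sigma-\widehat\Sigma^\circ\|\le C(\epsilon^2+\epsilon N^{-1/2}).\tag{5.11}$$

Also $\mathbb E\|\widehat\Sigma^\circ-\Sigma\|\le CN^{-1/2}$.

**Step 4. Conclusion.** The functions $\widehat\psi,\widehat\psi^\circ,\psi$ are positively homogeneous of degree one, and the last two are $C$-Lipschitz. If $\|\widehat\Sigma-\Sigma\|\le1/(2\bar C)$, then $\|\widehat\Sigma^{-1}\|\le2\bar C$ and

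$$\sup_q|\widehat\sigma(q)-\sigma(q)|\le C\sup_{\mathcal C}|\widehat\psi-\psi|+C\|\widehat\Sigma-\Sigma\|.$$

The left side is always bounded by a constant, so the inequality also holds in the remaining case with a larger $C$. Taking expectations proves the risk bound.

With probability tending to one, the same inequality holds with $(\widehat\sigma^\circ,\widehat\psi^\circ,\widehat\Sigma^\circ)$ in place of $(\sigma,\psi,\Sigma)$. If $\tau\to0$ and $\epsilon\tau=o(N^{-1/2})$, the bounds (5.10) and (5.11) are $o(N^{-1/2})$. This proves the second claim. $\square$

## Appendix A: Technical Lemmas

**Lemma A.1 (Maximal Inequality).** *Let $\mathcal F$ be a pointwise measurable class of functions bounded by one, with $\sup_{F\in\mathcal F}\|F\|_{P,2}\le\varsigma\le1$. Suppose that for some $A\ge3$ and all $y\in(0,1]$ it can be covered by $(A/y)^d$ supremum-norm balls of radius $y$. Then*

$$\mathbb E\sup_{F\in\mathcal F}|\mathbb G_NF|\le C\Big(\varsigma\sqrt{\log(A/\varsigma)}+N^{-1/2}\log(A/\varsigma)\Big).$$

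This is a special case of Corollary 5.1 in Chernozhukov et al. (2014).

**Lemma A.2 (Smoothing by Half-Spaces).** *(1) The map that sends $\nu$ to the function $q\mapsto\int1\{q'u>0\}\nu(u)du$ is bounded from $L_2(\mathcal S^{d-1})$ to the Sobolev space $H^{d/2}(\mathcal S^{d-1})$. (2) On each face of $\mathcal C$, $\|F-\Pi_jF\|_{L_2}\le C2^{-jd/2}\|F\|_{H^{d/2}}$.*

Part (1) holds because the eigenvalue of this map on spherical harmonics of degree $n$ is $O(n^{-d/2})$; see Rubin (1999) and Gautier and Kitamura (2013). Part (2) is the polynomial approximation bound of Dupont and Scott (1980), which covers fractional orders, applied on each cube. Lemma A.2 is used only for Theorem 3.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* 24.

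Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V., Fernández-Val, I., and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85.

Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Bontemps, C., Magnac, T., and Maurin, E. (2012). Set identified linear models. *Econometrica* 80.

Candès, E. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis* 6.

Chandrasekhar, A., Chernozhukov, V., Molinari, F., and Schrimpf, P. (2012). Inference for best linear approximations to set identified functions. arXiv:1212.5627.

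Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34.

Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

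Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kallus, N., Mao, X., and Uehara, M. (2024). Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. *Journal of Machine Learning Research* 25.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Korobka, Y. and Semenova, V. (2026). Debiased inference for bounding wage inequality with many controls. arXiv:2609.37412.

Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.

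Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Rubin, B. (1999). Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique* 77.

Semenova, V. (2023). Debiased machine learning of set-identified linear models. *Journal of Econometrics* 235. Statement numbers refer to arXiv:1712.10024.
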